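# A Short Proof of Exponential Stability for the Non-feasible Gradient Projection Neural Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Barbarosou and Maratos proved that, for a twice continuously differentiable equality constrained problem, every regular minimizer satisfying the second order sufficient conditions is an exponentially stable equilibrium of their non-feasible gradient projection network. A short, self-contained proof of this theorem is given, for all positive gains and with an explicit exponent. It rests on one observation: a trajectory can reach a suitable shrinking sphere about the minimizer only at a nearly feasible point, and there it moves inwards faster than the sphere does. No Lyapunov function is constructed, no eigenvalue is computed and no stability theorem is quoted. For convex, continuously differentiable costs with full rank linear constraints and a nonempty solution set, one orthogonality relation shows that every trajectory converges to a minimizer.**

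***Index Terms*—Recurrent neural networks, equality constraints, gradient projection, exponential stability.**

## I. Introduction

Differential equations which combine a projected cost gradient with a Newton correction of the constraints go back at least to Tanabe [1] and Yamashita [2]. Barbarosou and Maratos [3] realized such a system as a recurrent neural network, the non-feasible gradient projection neural network (NFGPNN), for the problem

$$\text{(P)}\qquad \min_{x\in R^n}\{f(x):\ h(x)=0\},$$

where $f:R^n\to R$ and $h:R^n\to R^m$. Their main result, [3, Theorem 1], concerns twice continuously differentiable $f$ and $h$. It states that a regular minimizer which satisfies the second order sufficient conditions is exponentially stable. Results of this kind have been obtained mainly in two ways.

The first is to construct a Lyapunov function. In [3], the error $x-x^*$ is split into tangential and normal parts, the cross terms are bounded, and a weight $c$ is tuned so that $\|x-x^*\|^2+c\|h(x)\|^2$ decreases. A recent analysis of Newton-type iterations, [4], likewise balances an optimality measure against the constraint violation.

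The second way, which gives the shortest earlier proof known to us, is linearization. It is used for related flows by Evtushenko and Zhadan [5], and for a flow which includes the present one by Allibhoy and Cortés [6]. One computes the Jacobian of the vector field, locates its eigenvalues, and quotes Lyapunov's indirect method, [7, Ch. 4]. The estimate of the trajectories is then contained in the quoted theorem, whose usual proof solves a matrix Lyapunov equation and bounds the nonlinear remainder.

The same dynamics also arise from feedback linearization, with local stability shown in [8] and global bounds on the optimality residual in [9]. They have further been studied as gradient flows with velocity constraints, [10], [11].

In this paper the theorem of [3] is proven in two short steps. First, the distance to $x^*$ decreases at a definite rate wherever $\|h(x)\|$ is small relative to $\|x-x^*\|$. Second, a trajectory can reach a suitable exponential envelope only at such a point, and therefore never reaches it. Nothing has to be estimated at any other point. This removes the cross terms and the weight of the first approach, as well as the spectral analysis and the stability theorem of the second. We also give a short proof of the global result for convex problems, [3, Theorem 2], with a stronger conclusion.

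The ingredients are classical, and the contribution lies in the proofs assembled from them. The first step uses normalized sequences, as in the textbook proof of the second order sufficient conditions, [12]. Requiring decrease only where the state dominates an input, here $h$, is an idea from input-to-state stability, [13]. The exponent obtained is the one predicted by linearization. Sources for the convex argument are given in Remark 2.

Section II describes the network and Section III states the results. Section IV contains two examples and Section V concludes. The two main proofs are in the Appendix.

## II. Description of the Neural Network

Let $f$ and $h$ be continuously differentiable, and let $\nabla h(x)$ be the $n\times m$ matrix with columns $\nabla h_i(x)$. A point is *regular* if these columns are linearly independent. On the open set $\Omega$ of regular points, define the continuous matrix functions

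$$N(x)=\nabla h(x)\left[\nabla h(x)^{\mathrm T}\nabla h(x)\right]^{-1},\qquad P(x)=I-N(x)\nabla h(x)^{\mathrm T}.$$

The matrix $P(x)$ is symmetric, $P(x)\nabla h(x)=0$, and $P(x)u=u$ whenever $\nabla h(x)^{\mathrm T}u=0$. Given gains $\mu,\rho>0$, NFGPNN is the system

$$\dot x=g(x):=-\mu P(x)\nabla f(x)-\rho N(x)h(x),\qquad x(0)=x_o . \tag{1}$$

Since $\nabla h^{\mathrm T}P=0$ and $\nabla h^{\mathrm T}N=I$, its solutions satisfy

$$\nabla h(x)^{\mathrm T}\dot x=-\rho h(x),\qquad\text{hence}\qquad h(x(t))=e^{-\rho t}h(x_o). \tag{2}$$

Norms are Euclidean, and solutions are taken on their maximal forward interval of existence. Only two facts about differential equations with a continuous right hand side are used: solutions exist locally, and a solution which stays in a compact subset of $\Omega$ is defined for all $t\ge0$.

An equilibrium $x^*$ is *exponentially stable* with exponent $\xi>0$ if there is a constant $C$ such that every solution starting sufficiently near $x^*$ is defined for all $t\ge 0$ and satisfies

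$$\|x(t)-x^*\|\le C\|x_o-x^*\|e^{-\xi t},\qquad\forall t\ge0. \tag{3}$$

## III. Convergence Results

### A. Local Convergence Results

A feasible point $x^*$ satisfies the *second order sufficient conditions* if, for some $\lambda^*\in R^m$, the Lagrangian $L(x)=f(x)+\lambda^{*\mathrm T}h(x)$ has $\nabla L(x^*)=0$ and its Hessian $H=\nabla^2L(x^*)$ is positive definite on the tangent space. The latter means that, for some $\alpha>0$,

$$u^{\mathrm T}Hu\ge\alpha\|u\|^2\qquad\text{whenever }\ \nabla h(x^*)^{\mathrm T}u=0. \tag{4}$$

The following is [3, Theorem 1], with the exponent made explicit. Neither convexity nor a feasible initial point is assumed.

**Theorem 1:** Let $f$ and $h$ be twice continuously differentiable, and let $x^*$ be a regular local minimizer of (P) which satisfies the second order sufficient conditions. Then, for all $\mu,\rho>0$, the point $x^*$ is an exponentially stable equilibrium of (1). Any $\xi$ with $0<\xi<\mu\alpha$ and $\xi\le\rho$ is an admissible exponent.

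*Proof:* See the Appendix. □

*Remark 1:* Beyond continuous differentiability of $f$ and $h$, the only smoothness used in the proof is differentiability of $\nabla L$ at the single point $x^*$. Uniqueness of solutions is not needed.

### B. Global Convergence Results for Convex Problems

Now let $h(x)=A^{\mathrm T}x-b$, where $A$ is an $n\times m$ matrix of rank $m$, so that $\Omega=R^n$.

**Theorem 2:** Let $h$ be as above, let $f$ be convex and continuously differentiable, and let the set $\mathrm D$ of global minimizers of (P) be nonempty. Then, for all $\mu,\rho>0$ and all $x_o\in R^n$, every solution of (1) is bounded, is defined for all $t\ge0$, and converges to a point of $\mathrm D$.

*Proof:* See the Appendix. □

*Remark 2:* Under these hypotheses, [3, Theorem 2] shows that all limit points lie in $\mathrm D$, by means of two nonsmooth Lyapunov functions and LaSalle's theorem. We use the first of those functions, with its penalty term replaced by $\lambda^{*\mathrm T}h$. Measuring progress by the Lagrangian at an optimal multiplier, and comparing $\dot x$ with a velocity directed at a minimizer, are ideas familiar from the velocity constraint framework, [10], [11]. The passage from a limit point to a limit follows Opial [14].

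### C. Rate of Convergence

The rate result [3, Theorem 3] follows from Theorem 1 in the same way as in [3].

**Corollary 1:** Let $f$, $h$, $x^*$ and $\xi$ be as in Theorem 1. If a solution of (1) is defined for all $t\ge0$ and converges to $x^*$, then there is $\psi>0$ such that $\|x(t)-x^*\|\le\psi e^{-\xi t}$, $\forall t\ge0$.

*Proof:* For $T$ large, Theorem 1 applies with initial point $x(T)$, so $e^{\xi t}\|x(t)-x^*\|$ is bounded on $[T,\infty)$. By continuity it is also bounded on $[0,T]$. □

## IV. Examples

In both examples $n=2$, $h(x)=x_2$, $x^*=0$ and $\lambda^*=0$.

*Example 1:* Let $f(x)=\frac12x_1^2+x_1x_2$. Then (4) holds with $\alpha=1$, and the network is

$$\dot x_1=-\mu(x_1+x_2),\qquad \dot x_2=-\rho x_2 .$$

The second equation excludes any exponent $\xi>\rho$. For $\mu=\rho=1$ we have $x_1(t)=(x_1(0)-t\,x_2(0))e^{-t}$, which excludes $\xi=\mu\alpha$. Thus neither restriction on $\xi$ in Theorem 1 can be relaxed in general.

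*Example 2:* Let $f(x)=x_1^4+x_2^2$, which is smooth and strictly convex but violates (4). The solution starting at $(1,0)$ is $x(t)=((1+8\mu t)^{-1/2},0)$. It converges, as Theorem 2 requires, but not exponentially. Hence the exponential rate stated for strictly convex costs in [3, Corollary 3.1] needs a further hypothesis, such as (4). Theorems 1–3 of [3] are not affected.

## V. Conclusions

Exponential stability of NFGPNN at regular minimizers satisfying the second order sufficient conditions has been derived from one limit and one first crossing argument. Since the constraint violation is known exactly along trajectories, the vector field needs to be examined only at nearly feasible points. For solvable, continuously differentiable convex problems with full rank linear constraints, one orthogonality relation gives convergence of every trajectory to a minimizer.

## Appendix

**Proof of Theorem 1:** Translate so that $x^*=0$. Since $P\nabla h=0$, we may write

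$$g(x)=-\mu P(x)\nabla L(x)-\rho N(x)h(x). \tag{5}$$

Both $\nabla L$ and $h$ vanish at $0$, so $0$ is an equilibrium.

*(a) Nearly feasible points move inwards.* We claim that there is $\delta>0$ such that the ball $\|x\|\le\delta$ lies in $\Omega$ and

$$0<\|x\|\le\delta,\quad\|h(x)\|\le\delta\|x\|\quad\Longrightarrow\quad x^{\mathrm T}g(x)<-\xi\|x\|^2. \tag{6}$$

Otherwise there are nonzero regular points $x_k\to0$ with $h(x_k)/\|x_k\|\to0$ and $x_k^{\mathrm T}g(x_k)\ge-\xi\|x_k\|^2$. Along a subsequence, $x_k/\|x_k\|$ tends to a unit vector $u$. By the definition of the derivative at $0$,

$$\frac{h(x_k)}{\|x_k\|}\to\nabla h(0)^{\mathrm T}u,\qquad\frac{\nabla L(x_k)}{\|x_k\|}\to Hu .$$

The first limit is zero, so $u$ is tangent and $u^{\mathrm T}P(0)=u^{\mathrm T}$. Now (5) and (4) give

$$-\xi\le\lim_{k\to\infty}\frac{x_k^{\mathrm T}g(x_k)}{\|x_k\|^2}=-\mu\,u^{\mathrm T}Hu\le-\mu\alpha ,$$

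contrary to $\xi<\mu\alpha$.

*(b) The envelope is never reached.* Let $R=\max\{\|x_o\|,\ \|h(x_o)\|/\delta\}$. Since $h(0)=0$ and $h$ is differentiable, there is a constant $C$ such that $R\le C\|x_o\|<\delta$ for all sufficiently small $x_o$. Fix such an $x_o$ and any $r\in(R,\delta)$.

The function $\varphi(t)=e^{2\xi t}\|x(t)\|^2$ starts below $r^2$. Suppose that it reaches $r^2$, for the first time at $\tau>0$. Then $\dot\varphi(\tau)\ge0$. The point $y=x(\tau)$ has $\|y\|=re^{-\xi\tau}\in(0,\delta)$ and, by (2) and $\xi\le\rho$,

$$\|h(y)\|=e^{-\rho\tau}\|h(x_o)\|\le e^{-\xi\tau}\delta r=\delta\|y\| .$$

Hence (6) gives $\dot\varphi(\tau)=2e^{2\xi\tau}\left(y^{\mathrm T}g(y)+\xi\|y\|^2\right)<0$, a contradiction.

Thus $\|x(t)\|<re^{-\xi t}$ as long as the solution exists. In particular it stays in the ball $\|x\|\le\delta$, so it exists for all $t\ge0$. Letting $r\downarrow R$ yields (3). □

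**Proof of Theorem 2:** Fix $x^*\in\mathrm D$. The gradient $\nabla f(x^*)$ is orthogonal to the nullspace of $A^{\mathrm T}$, so $\nabla f(x^*)+A\lambda^*=0$ for some $\lambda^*$. The convex function

$$\ell(x)=f(x)+\lambda^{*\mathrm T}h(x)-f(x^*)$$

vanishes at $x^*$ together with its gradient. Therefore $\ell\ge0$, and $\mathrm D=\{z:\ h(z)=0,\ \ell(z)=0\}$.

*(a) Boundedness.* Let $z\in\mathrm D$. By (1), the vector $\dot x+\mu\nabla\ell(x)$ lies in the range of $A$. By (2), the vector $\dot x+\rho(x-z)$ lies in the nullspace of $A^{\mathrm T}$. Hence

$$\left(\dot x+\mu\nabla\ell(x)\right)^{\mathrm T}\left(\dot x+\rho(x-z)\right)=0. \tag{7}$$

Put $V_z(x)=\mu\ell(x)+\frac\rho2\|x-z\|^2$. Expanding (7), and using the convexity inequality $\nabla\ell(x)^{\mathrm T}(x-z)\ge\ell(x)-\ell(z)=\ell(x)$, we obtain

$$\frac{d}{dt}V_z(x(t))=-\|\dot x\|^2-\mu\rho\,\nabla\ell(x)^{\mathrm T}(x-z)\le-\mu\rho\,\ell(x)\le0. \tag{8}$$

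Thus $\frac\rho2\|x(t)-z\|^2\le V_z(x_o)$, so the solution is bounded and exists for all $t\ge0$.

*(b) Convergence.* Since $V_z\ge0$, integration of (8) gives $\int_0^\infty\ell(x(t))\,dt<\infty$. Hence there are times $t_k\to\infty$ with $\ell(x(t_k))\to0$, and by boundedness we may assume that $x(t_k)\to\bar z$. Then $\ell(\bar z)=0$, and $h(\bar z)=0$ by (2), so $\bar z\in\mathrm D$.

By (8) with $z=\bar z$, the function $V_{\bar z}(x(t))$ is nonincreasing. It tends to zero along $t_k$, and therefore as $t\to\infty$. Consequently $x(t)\to\bar z$. □
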